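# A codimension bound for flexible pattern inequalities, independent of the number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible patterns give valid inequalities with 0-1 coefficients for the Symmetric-weight Chain Precedence Knapsack problem (SCPKP). Heintzmann, Bendotti and Rottner proved that, with $n$ variables, the inequality of a flexible pattern $P$ is tight at $n-\mathrm{card}(P)$ linearly independent points. The loss $\mathrm{card}(P)$ is at least the number $I$ of groups and may equal $n$. We reduce it to $O(U\sqrt{\min\{I,U\}})$, where $U$ is the size of the smallest set of the pattern. The face thus has codimension $O(U^{3/2})$, whatever the number of groups. For a flexible pattern of rank $k$, the codimension is also $O(k\log 2k)$. For all $I\ge2$ and $k\ge2$, a flexible pattern with $U=k$ and codimension at least $k/2$ is constructed, so the second bound is optimal up to its logarithm. Both bounds extend to non-symmetric weights and to flexible inequalities with non-negative integer coefficients, once $U$ is replaced by the largest coefficient sum of a group.

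**Keywords:** Polyhedral study · Precedence constraints · Dimension of faces · Sumsets.

An instance of the Chain Precedence Knapsack problem (CPKP) consists of $I\ge2$ groups, each an ordered list of $J$ items. Item $(i,j)$ has weight $w_{ij}\ge0$. A solution takes an initial segment of every group, with total weight at most a capacity $C$. The (SCPKP) is the case $w_{ij}=w_j$. Heintzmann, Bendotti and Rottner [7] introduced it because it underlies the Hydro Unit Commitment problem.

Their polyhedral study represents inequalities with 0-1 coefficients by patterns. It gives three necessary conditions for such an inequality to define a facet, and calls a pattern flexible when all three hold. Their Branch & Cut algorithm relies on the resulting guarantee [7, Theorem 3]: the inequality of a flexible pattern $P$ is tight at $n-\mathrm{card}(P)$ linearly independent points, where $n=IJ$. This guarantee loses one dimension for each variable in the inequality, and says nothing when all variables appear.

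In this paper, the loss is bounded independently of the number of groups. The proof attaches to each group and each level of that group a cheapest tight solution, called a witness. A dimension can be lost only when several such pairs share their witness. Exchange arguments show that this is rare.

In Section 1 the polytope and the inequalities are defined, and related results are reviewed. In Section 2 the bounds are stated and witnesses are introduced. In Section 3 the witnesses are counted. In Section 4 lower bounds are given.

## 1 The chain precedence knapsack polytope

Let $x_{ij}=1$ when item $(i,j)$ is selected. The polytope under study is the convex hull of the points $x\in\{0,1\}^n$ such that
$$\sum_{i,j}w_{ij}x_{ij}\le C,\qquad x_{ij}\le x_{i,j-1}\quad(j\ge2).$$
We identify a solution with its vector of *lengths* $\ell\in\{0,\dots,J\}^I$, where $\ell_i=\sum_jx_{ij}$. Its weight is $\sum_iW_i(\ell_i)$, where $W_i(j)=w_{i1}+\dots+w_{ij}$.

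### 1.1 Related results

**Knapsack polytopes.** Balas [1] characterized the facets with 0-1 coefficients of the binary knapsack polytope. Boyd [3] extended cover inequalities to precedence constraints. Chen and Zhu [4] showed that recognizing knapsack facets is $\mathsf D^p$-complete, but polynomial for a fixed number of distinct coefficients. The companion report of [7], recalled here from memory and not used, examines the shape of flexible patterns and proves that some of them define facets. These results concern whether a face is a facet. For the dimension guaranteed by flexibility alone, we know of no bound better than that of [7].

**Zero-sum arguments.** The ordering used in Property 5 is the classical one behind Lambert's bound on minimal zero-sum sequences [9]. Such arguments give proximity bounds in integer programming [6]. Pawlewicz [10] recently used proximity and subset sums to solve the multiple-choice knapsack problem, of which the (CPKP) is an incremental form. Lemma 1 adapts Scherk's theorem on uniquely represented sums [11], generalized by Kemperman [8], and its proof uses Dyson's transform [5].

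### 1.2 First properties and definitions

Consider a valid inequality
$$\sum_{i,j}\alpha_{ij}x_{ij}\le k, \tag{1}$$
whose coefficients are non-negative integers, not all zero. Put $a_i(j)=\alpha_{i1}+\dots+\alpha_{ij}$. The *value* of a solution is $\sum_ia_i(\ell_i)$, and the solution is *tight* if its value is $k$.

**Definition 1 (Flexible inequality).** Inequality (1) is *flexible* if, for every group $i$ and every $j\in\{0,\dots,J\}$, some tight solution has $\ell_i=j$.

For a flexible inequality with face $F$, we write
$$\delta=n-\dim F,\qquad m_i=a_i(J),\qquad m=\max_im_i,\qquad \kappa=\min\Big\{k,\ \sum_im_i-k\Big\}.$$
A group with $m_i=m$ is full in one tight solution and empty in another, so $\kappa\ge m\ge1$. In particular $k>0$, and the largest number of linearly independent tight solutions is $n+1-\delta$. The polytope is full-dimensional, since each group fits in the knapsack on its own. Facets therefore correspond to $\delta=1$.

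A *pattern* $P$ of the (SCPKP) is an unordered collection of sets $S_1,\dots,S_I\subseteq\{1,\dots,J\}$, and $\mathrm{card}(P)=\sum_i|S_i|$. Its inequalities are
$$\sum_i\sum_{j\in S_i}x_{ij}\le k$$
and its images under permutations of the groups. The *rank* $k$ is the largest value of the left-hand side over all solutions. By symmetry, only the displayed inequality needs to be considered.

**Definition 2 (Flexible pattern [7]).** A pattern is *flexible* if, for every group $i$:

- (i) $S_i$ is not empty;
- (ii) some tight solution has $\ell_i=J$;
- (iii) for each $j\in S_i$, some tight solution has $\ell_i=j-1$.

In [7], conditions (ii) and (iii) are phrased with $k$-intersections. Adding all predecessors to a $k$-intersection gives the tight solution required here.

**Property 1.** The inequality of a flexible pattern is flexible.

*Proof.* Given $i$ and $j$, let $j'$ be the least element of $S_i\cup\{J+1\}$ above $j$. Some tight solution has $\ell_i=j'-1$. Shortening group $i$ to length $j$ keeps it feasible and tight. ∎

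The next property is where symmetric weights enter the upper bounds.

**Property 2 (Balanced groups).** A flexible inequality of the (SCPKP) satisfies $m\le2U$, where $U=\min_im_i$.

*Proof.* We may assume $m_1=U$ and $m_2=m$. Let $\bar W$ be the weight of a full group. Take a tight solution with group 1 full, and empty that group. This gives a solution $\ell$ of value $k-U$ and weight at most $C-\bar W$. Let $\ell'$ be a tight solution with $\ell'_2=0$.

Put $\Gamma=\{i:\ell'_i>\ell_i\}$, so that $2\notin\Gamma$. For $G\subseteq\Gamma$, let $\omega(G)$ and $g(G)$ be the weight and the value gained by lengthening the groups of $G$ from $\ell$ to $\ell'$. Validity has two consequences.

- If $\omega(G)\le\bar W$, then $g(G)\le U$, because this lengthening of $\ell$ is feasible.
- If $\omega(G)\ge\bar W$, then $g(G)\ge m$, because in $\ell'$ we can shorten the groups of $G$ to $\ell$ and fill group 2.

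Suppose $\omega(\Gamma)\ge\bar W$, and take an inclusion-minimal $G$ with $\omega(G)\ge\bar W$. It is non-empty since $g(G)\ge m$. It splits into one group and a remainder, each with $\omega\le\bar W$. Hence $m\le g(G)\le2U$.

Suppose $\omega(\Gamma)<\bar W$. The componentwise minimum of $\ell$ and $\ell'$ has weight at most $C-\bar W$ and leaves group 2 empty. Filling that group gives a solution of value $k-g(\Gamma)+m$. Hence $m\le g(\Gamma)\le U$. ∎

## 2 Faces of flexible inequalities

### 2.1 Dimension bounds

**Theorem 1 (Flexible patterns).** There is an absolute constant $\gamma$ with the following property. Let $P$ be a flexible pattern of rank $k$ for an (SCPKP) instance with $I\ge2$. Let $U$ and $m$ be the smallest and largest sizes of its sets, and let $\kappa=\min\{k,\mathrm{card}(P)-k\}$. Each inequality of $P$ is tight at $n+1-\delta$ linearly independent solutions, where

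- (a) $\delta\le\gamma\,U\sqrt{\min\{I,U\}}$;
- (b) $\delta\le8\kappa\ln(2\kappa)+4\kappa$;
- (c) $\delta\le\mathrm{card}(P)-m$.

In this notation, the theorem of [7] reads $\delta\le\mathrm{card}(P)+1$. Since $IU\le\mathrm{card}(P)$ and $U\le J$, bound (a) gives
$$\delta\le\gamma\,\frac{\mathrm{card}(P)}{\sqrt I}\qquad\text{and}\qquad\delta\le\gamma\,U^{3/2}\le\gamma\,J^{3/2}.$$
The constant $\gamma$ obtained below is large, so (a) is an asymptotic improvement. The elementary bound (c) improves on [7] for every flexible pattern.

Bounds (a) and (b) come from a statement that needs neither symmetric weights nor 0-1 coefficients.

**Theorem 2 (Flexible inequalities).** There is an absolute constant $\gamma_0$ such that every flexible inequality (1) of the (CPKP) satisfies, with $z=\min\{I,2m\}$,
$$\delta\le\gamma_0\,m\sqrt z\qquad\text{and}\qquad\delta\le8\kappa\ln z+2z.$$

Until the end of Section 3, a flexible inequality of the (CPKP) is fixed.

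### 2.2 Witnesses

The *levels* of group $i$ are the elements of $A_i=\{a_i(j):0\le j\le J\}$. A length is *minimal* for group $i$ if no smaller length has the same level.

A *profile* is a vector $t\in\prod_iA_i$ with $\sum_it_i=k$. Its weight is that of the corresponding minimal lengths, and may exceed $C$. For a set $G$ of groups, we write $t(G)=\sum_{i\in G}t_i$.

To break ties, give level $h$ of group $i$ the *cost* $W_i(j)+\varepsilon^ih$, where $j$ is its minimal length. The cost $c(t)$ of a profile is the sum of the costs of its levels. For $\varepsilon>0$ small enough, distinct profiles have distinct costs, and a cheaper profile is never heavier.

**Definition 3 (Witness).** The *witness* of a pair $(i,h)$, with $h\in A_i$, is the cheapest profile with $t_i=h$. A group $i$ is *marked* in a witness $t$ if $t$ is the witness of $(i,t_i)$. The set of marked groups is denoted by $N(t)$.

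By flexibility, every pair has a witness, and this witness has weight at most $C$. Its minimal lengths therefore form a tight solution. The definition also gives the exchange rule used throughout.

> **(E)** If a profile $u\ne t$ agrees with a witness $t$ on a group of $N(t)$, then $c(u)>c(t)$.

Let $t^0$ be the cheapest profile. It is a witness in which all groups are marked. Let $R_q$ be the number of witnesses $t\ne t^0$ with $|N(t)|\ge q$.

**Property 3.** $\displaystyle\delta\le\sum_{t\ne t^0}\big(|N(t)|-1\big)=\sum_{q\ge2}R_q$, the first sum running over witnesses.

*Proof.* List the tight solutions given by the witnesses, in order of increasing cost. Then, for each group $i$ and each non-minimal length $j$ of that group, append a tight solution with $\ell_i=j$ in which all other lengths are minimal. It is obtained from flexibility by shortening the other groups.

Every solution in the list gives some group a length that no earlier solution gives it. For a witness, any marked group will do. The indicator of $\ell_i=j$ is the affine function $x_{ij}-x_{i,j+1}$, with $x_{i0}=1$ and $x_{i,J+1}=0$. The listed solutions are thus affinely independent.

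Each pair $(i,h)$ has exactly one witness, so $\sum_i|A_i|=I+\sum_{t\ne t^0}|N(t)|$. The number of listed solutions is
$$1+R_1+I(J+1)-\sum_i|A_i|=n+1-\sum_{t\ne t^0}\big(|N(t)|-1\big).\qquad∎$$

A set $G$ of groups *splits* a witness if it contains one of its marked groups and misses another.

**Property 4 (Distinct sums).** If $G$ splits two distinct witnesses $t$ and $t'$, then $t(G)\ne t'(G)$.

*Proof.* Suppose $t(G)=t'(G)$. Let $u$ equal $t$ on $G$ and $t'$ elsewhere, and let $u'$ equal $t'$ on $G$ and $t$ elsewhere. Both are profiles. Rule (E) gives $c(u)\ge c(t)$ and $c(u')\ge c(t')$. As $c(u)+c(u')=c(t)+c(t')$, we get $u=t$.

Thus $t$ and $t'$ agree outside $G$, where each has a marked group. By (E), each is more expensive than the other, a contradiction. ∎

**Property 5 (Proximity).** Let $t\ne t^0$ be a witness and $d=t-t^0$. Then $d$ has at most $z$ non-zero entries. Consequently $|N(t)|\le z$ and $\sum_id_i^2\le zm^2$.

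*Proof.* Every group of $N(t)$ lies in the support of $d$, since the witness of $(i,t^0_i)$ is $t^0$.

Suppose the support splits into two non-empty parts, on each of which $d$ sums to zero. Applying each part to $t^0$ gives two profiles of total cost $c(t)+c(t^0)$. Both are more expensive than $t^0$, so both are cheaper than $t$. One of them agrees with $t$ on a marked group, contrary to (E).

Now order the non-zero entries of $d$ by taking a positive entry when the current sum is at most $0$, and a negative entry otherwise. This is possible because the total is zero. The sums reached just before each entry lie in $[1-m,m]$. They are distinct by the previous paragraph. There are thus at most $2m$ non-zero entries, and clearly at most $I$. ∎

## 3 Counting witnesses

### 3.1 Bounds from a single cut

**Property 6.** We have $R_2\le12\,m\sqrt z$, and $R_q\le8\kappa/q+2$ for all $q\ge2$.

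*Proof.* Put each group in $G$ independently with probability $1/2$. A witness $t$ counted by $R_2$ is split with probability at least $1/2$. The variable $t(G)-t^0(G)$ has mean $0$ and, by Property 5, variance at most $zm^2/4$. By Chebyshev's inequality, its absolute value exceeds $m\sqrt z$ with probability at most $1/4$.

For some $G$, at least $R_2/4$ witnesses are therefore split and satisfy $|t(G)-t^0(G)|\le m\sqrt z$. Property 4 gives $R_2/4\le2m\sqrt z+1\le3m\sqrt z$.

For the second bound, assume $R_q\ge2$ and put each group in $G$ independently with probability $1/q$. A witness counted by $R_q$ is split with probability at least $1-(1-1/q)^q-q^{-q}\ge1/2$. Let $X$ be the number of these witnesses that are split.

The $X$ corresponding values $t(G)$ are distinct non-negative integers, so their sum is at least $X(X-1)/2$. Each $t(G)$ has mean $k/q$. Taking expectations and using convexity,
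$$R_q\,\frac kq\ \ge\ \frac{R_q}{4}\Big(\frac{R_q}{2}-1\Big).$$
Hence $R_q\le8k/q+2$. The same argument applies to the numbers $\sum_{i\in G}(m_i-t_i)$, and replaces $k$ by $\sum_im_i-k$. ∎

Summing the first bound over $q\le z$ would cost a factor $z$. To avoid this, we cut the groups into many blocks. Two facts on sums of integers are needed first.

### 3.2 Two lemmas on sumsets

In both lemmas, $M$ and $M'$ are positive integers.

**Lemma 1.** Let $B_1,\dots,B_r\subseteq[0,M]$ and $B'_1,\dots,B'_s\subseteq[0,M']$ be sets of integers containing $0$. Suppose that $\sum_i(|B_i|-1)$ and $\sum_j(|B'_j|-1)$ are both at least $M+M'$. Then the sumsets $\sum_iB_i$ and $\sum_jB'_j$ share a positive element.

*Proof.* Suppose not. Consider the list formed by $S=\{0\}$, the *upward* sets $B_i$ and the *downward* sets $-B'_j$. We modify it while keeping three invariants:

1. every set contains $0$;
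2. $S\subseteq[1-M',M]$;
3. if one element is chosen in each set and their sum is $0$, then all are $0$.

A step uses an element $y\in S$ and a set $D$ with $y+D\not\subseteq S$. We require that either $y\le0$ and $D$ is upward, or $y>0$ and $D$ is downward. The step replaces $S$ and $D$ by
$$S^*=S\cup(y+D),\qquad D^*=D\cap(S-y).$$
It enlarges $S$, preserves $|S|+|D|$, and preserves the first two invariants.

For the third invariant, consider a zero sum using $y^*\in S^*$ and $e^*\in D^*$. If $y^*\in S$, all its terms are zero. Otherwise $y^*=y+e$ with $e\in D\setminus\{0\}$. Replacing $y^*$ and $e^*$ by $y+e^*\in S$ and $e\in D$ then gives a non-trivial zero sum in the old list, which is impossible.

Perform steps until none applies. The upward and downward sets have lost $|S|-1<M+M'$ elements in total. So an upward set still contains some $e>0$, and a downward set still contains some $-e'<0$.

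As no step applies, $S$ is closed under the map sending $y$ to $y+e$ when $y\le0$, and to $y-e'$ when $y>0$. This map permutes the integers of $(-e',e]$. The orbit of $0$ therefore returns to $0$, and $S$ contains $-e$ or $e'$. Either case violates the third invariant. ∎

**Lemma 2.** Let $B_1,\dots,B_r\subseteq[0,M]$ be sets of integers containing $0$, and let $v_1,\dots,v_s\in[1,M]$ be integers. Suppose that
$$\sum_i(|B_i|-1)\ge9M\qquad\text{and}\qquad\sum_jv_j\ge2\sum_i\max B_i+M.$$
Then some non-empty subfamily of the $v_j$ has its sum in $\sum_iB_i$.

*Proof.* Set aside the shortest initial segment of the sets $B_i$ for which $\sum(|B_i|-1)\ge4M$. This count is below $5M$, so the count for the other sets is at least $4M$.

Divide the other sets into consecutive batches, closing a batch as soon as the sum $\sigma$ of its maxima reaches $M$. Every batch has $\sigma<2M$, and all but the last have $\sigma\ge M$. Assign to each batch, in turn, unused numbers $v_j$ with total $V\in(\sigma,\sigma+M]$. The supply suffices, since the sum of $\sigma+M$ over the batches is at most $2\sum_i\max B_i+M$.

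For a batch with sumset $\Sigma$, put $B'=\{0\}\cup(V-\Sigma)\subseteq[0,3M]$. The elements of $V-\Sigma$ are positive, so $|B'|-1=|\Sigma|$. This is at least the sum of $|B_i|-1$ over the batch.

Apply Lemma 1 with $M'=3M$ to the sets set aside and to the sets $B'$. In the resulting equality, move the elements of the sumsets $\Sigma$ to the other side. This gives the conclusion. ∎

### 3.3 Witnesses marked in every block

**Property 7.** Let $G_1,\dots,G_p$ be a partition of the groups into $p\ge2$ blocks, and let $M\ge p$ be an integer. Let $T$ be a set of witnesses, each having a marked group in every block. Suppose that $|t(G_b)-t'(G_b)|\le M$ for all $t,t'\in T$ and all $b$. Then
$$|T|\le\gamma_1\,M/p^{2/3},\qquad\text{with }\gamma_1=4\cdot10^5.$$

*Proof.* Assume $|T|\ge2$. By Property 4, for each block $b$ the numbers $t(G_b)$, $t\in T$, are distinct. Define a distance on $T$ by
$$\rho(t,t')=\sum_b|t(G_b)-t'(G_b)|.$$

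**Step 1: choice of a subfamily.** Among the subsets of $T$ with at least two elements, choose $T'$ maximizing $|T'|^3/\operatorname{diam}T'$. Put $K=|T'|$ and $H=\operatorname{diam}T'$.

The mean distance between two of $K$ distinct integers is at least $(K+1)/3$, so $H\ge pK/3$. Since $\operatorname{diam}T\le pM$,
$$\frac{|T|^3}{pM}\le\frac{K^3}{H}\le\frac{3K^2}{p}.$$
It therefore suffices to prove $K\le10^8M/p$. Suppose instead that
$$pK>10^8M. \tag{2}$$
In particular, $K>10^8$.

**Step 2: cheap moves.** For distinct $t,t'\in T'$ and a block $b$, call $\Delta=t'(G_b)-t(G_b)$ a *move* of $t$ in block $b$. Each $t$ has $K-1$ moves per block, and they are distinct non-zero integers.

Fix a real number $\lambda$. The move is *cheap* if replacing $t$ by $t'$ on $G_b$ changes the cost by at most $\lambda\Delta$. At least one of the two opposite moves between $t$ and $t'$ in a block is cheap. Moreover:

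> (∗) No non-empty collection of cheap moves of $t$, lying in distinct blocks and avoiding some block, has sum zero.

Indeed, performing these moves would give a profile $u\ne t$ with $c(u)\le c(t)$. It would agree with $t$ on the avoided block, which contains a marked group. This contradicts (E).

For each block and each unordered pair in $T'$, consider the ratio of the cost change to $\Delta$. Take for $\lambda$ a median of these $pK(K-1)/2$ ratios. The positive move of a pair is cheap when its ratio is at most $\lambda$, and the negative move is cheap when its ratio is at least $\lambda$. There are thus at least $pK(K-1)/4$ cheap moves of each sign.

Call $t$ *up-rich* if it has at least $p(K-1)/8$ cheap positive moves. Define *down-rich* likewise with negative moves. Each $t$ has $p(K-1)$ moves in all, so at least $K/8$ members of $T'$ are up-rich, and at least $K/8$ are down-rich.

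**Step 3: large moves of the opposite sign.** By the choice of $T'$, the up-rich members have diameter at least $H/512$. Fix a down-rich $t'$. By the triangle inequality, some up-rich $t$ satisfies $\rho(t,t')\ge H/1024$.

Both profiles have sum $k$. The differences $t(G_b)-t'(G_b)$ that are positive therefore add up to at least $H/2048$. In each of these blocks, the negative move from $t$ to $t'$ or the positive move from $t'$ to $t$ is cheap. One of the two kinds accounts for at least $H/4096$.

The rest of the proof uses only (∗), which is invariant under a change of all signs. We may thus assume that the up-rich $t$ has cheap negative moves $-v_b$, at most one per block, with
$$H/4096\le\sum_bv_b\le H.$$
We put $v_b=0$ in the blocks where no move is selected.

**Step 4: a zero sum.** Let $\mu_b$ be the mean absolute value of the moves of $t$ in block $b$, so that $\sum_b\mu_b\le H$. Let $B_b$ consist of $0$ and of the cheap positive moves of $t$ in block $b$ that are at most $16\mu_b$. At most $(K-1)/16$ moves per block exceed this threshold. Hence
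$$\sum_b(|B_b|-1)\ge\frac{p(K-1)}{16}\ge\frac{pK}{32}.$$
Put $\omega_b=\max B_b+v_b$, so that $\sum_b\omega_b\le17H$.

Sort the blocks with $|B_b|>1$ by increasing $\omega_b/(|B_b|-1)$. Let $Z$ be the shortest initial segment with $\sum_{b\in Z}(|B_b|-1)\ge9M$. It exists by (2), and this count is at most $10M$. By the ordering and (2),
$$\sum_{b\in Z}\omega_b\le10M\cdot\frac{17H}{pK/32}\le\frac{5440}{10^8}\,H.$$
It follows that
$$\sum_{b\notin Z}v_b-2\sum_{b\in Z}\max B_b\ \ge\ \frac H{4096}-2\sum_{b\in Z}\omega_b\ \ge\ \frac H{10^4}\ \ge\ 2M,$$
where the last inequality uses $H\ge pK/3$ and (2).

In particular some block $b_0$ lies outside $Z$, and $v_{b_0}\le M$. Lemma 2 applies to the sets $B_b$, $b\in Z$, and to the non-zero numbers $v_b$, $b\notin Z\cup\{b_0\}$. It yields a non-empty collection of cheap moves in distinct blocks, avoiding $b_0$, with sum zero. This contradicts (∗). ∎

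### 3.4 Proof of the dimension bounds

We use Bernstein's inequality [2] in the following form. Let $Y$ be a sum of independent centred variables, each bounded by $m$ in absolute value, with total variance at most $\sigma^2$. Then, for $x>0$,
$$\Pr(|Y|\ge x)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2mx/3}\Big).$$

*Proof of Theorem 2.* By Property 5, $R_q=0$ for $q>z$. Properties 3 and 6 give
$$\delta\le\sum_{q=2}^z\Big(\frac{8\kappa}{q}+2\Big)\le8\kappa\ln z+2z.$$

For the other bound, let $p\ge2$, and put $L=\ln(8p)$ and $q_p=\lceil pL\rceil$. We claim that
$$R_{q_p}\le8\gamma_1\,m\sqrt z\ \frac{\sqrt{\ln(8p)}}{p^{7/6}}. \tag{3}$$
We may assume $q_p\le z$. Put $s=m\sqrt{zL/p}$, so that $s\ge mL$. Assign each group independently and uniformly to one of $p$ blocks, and fix a witness $t$ counted by $R_{q_p}$.

A given block contains no marked group of $t$ with probability at most $e^{-q_p/p}\le1/(8p)$.

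Next, let $d=t-t^0$, and let $\xi_i$ be the indicator of $i\in G_b$. Since $\sum_id_i=0$, we have $d(G_b)=\sum_id_i(\xi_i-1/p)$. By Property 5, the variance is at most $zm^2/p=s^2/L$. As $m\le s/L$, Bernstein's inequality gives
$$\Pr\big(|d(G_b)|\ge2s\big)\le2e^{-6L/5}\le\frac1{4p}.$$

With probability at least $5/8$, the witness $t$ thus has a marked group in every block and satisfies $|d(G_b)|<2s$ for every $b$. Some partition has these two properties for at least $R_{q_p}/2$ witnesses. Property 7 applies to them with $M=\lfloor4s\rfloor$, since $M\ge4m\ge z\ge p$. This proves (3).

Finally, $R_q$ is non-increasing in $q$, $q_2=6$, and $q_{p+1}-q_p\le2\ln(8p)$. Properties 3 and 6 and inequality (3) give
$$\delta\le4R_2+\sum_{p\ge2}(q_{p+1}-q_p)R_{q_p}\le m\sqrt z\,\Big(48+16\gamma_1\sum_{p\ge2}\frac{(\ln8p)^{3/2}}{p^{7/6}}\Big).$$
The series converges, which defines $\gamma_0$. ∎

*Proof of Theorem 1.* By Property 1, Theorem 2 applies with $m_i=|S_i|$. Property 2 gives $m\le2U$, so (a) holds with $\gamma=4\gamma_0$. Bound (b) follows from $z\le2m\le2\kappa$.

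For (c), note that $|A_i|=|S_i|+1$, whence $\sum_{t\ne t^0}|N(t)|=\mathrm{card}(P)$. The $m+1$ levels of a largest set have distinct witnesses, so $R_1\ge m$. Property 3 concludes. ∎

## 4 Flexible patterns of large codimension

The following family shows that the codimension can grow linearly in $U$ and in $\kappa$, for any number of groups.

**Theorem 3 (Lower bound).** For all $I\ge2$ and $J\ge2$, some (SCPKP) instance has a flexible pattern with $U=k=\kappa=J$ and $\delta\ge\lceil J/2\rceil$. When $I=2$, this pattern satisfies $\delta=J=\mathrm{card}(P)-m$.

*Proof.* Take $w_1=w_J=2$, all other weights equal to $1$, and $C=J+2$. A group of length $j$ weighs $j+1$ for $0<j<J$, and a full group weighs $J+2$. Let every $S_i$ be $\{1,\dots,J\}$.

Selecting more than $J$ items requires two non-empty groups, hence weight at least $J+3$. One full group is feasible, so the rank is $J$. The tight solutions consist either of one full group, or of exactly two non-empty groups with lengths $j$ and $J-j$. Every length of every group occurs among them, so the pattern is flexible.

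For $1\le j\le J$, let $y_j=\sum_i(x_{ij}-x_{i,j+1})$ be the number of groups of length $j$. These linear forms are independent. Every tight solution satisfies
$$y_j=y_{J-j}\quad(1\le j<J/2),\qquad y_1+\dots+y_{J-1}+2y_J=2.$$
These are $\lceil J/2\rceil$ independent equations, so $\delta\ge\lceil J/2\rceil$.

When $I=2$, there are $2J$ variables and only $J+1$ tight solutions, so $\delta\ge J$. Theorem 1(c) gives equality. ∎

## 5 Perspectives

For flexible patterns, the worst-case codimension lies between $U/2$ and $O(U^{3/2})$ in terms of the smallest set. In terms of $\kappa$, it lies between $\kappa/2$ and $O(\kappa\log2\kappa)$. These two gaps are not closed here.

The factor $\sqrt z$ in Theorem 2 comes from the fluctuation of a random sum of levels. It is already present in the count of witnesses with two marked groups. A better choice of the cut in Property 6 is thus a natural first step towards a linear bound in $U$. Another direction is to obtain similar guarantees for the Hydro Unit Commitment polytope.
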